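# Unbounded Welfare Loss with DSL Sybil Attackers: The Case of VCG with Ties Broken toward Larger Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who knows nothing about her opponents may compare two actions by their worst outcomes in the states where they differ. This is the DSL (distinguishable safety level), or discrimin, criterion. Gafni and Tennenholtz (TARK 2023) state that discrete VCG maximizes welfare whenever Sybil attackers play DSL strategies, and their proof lets ties be broken toward larger bundles. We show that the statement is false under this convention. For pure strategies, $m$ items, and rules that break ties first by bundle sizes and then by an arrival order unknown to the bidders, we prove:

- If the rule prefers larger bundles and $m\ge4$, then on every bid grid there are DSL profiles of two bidders whose welfare is an arbitrarily small fraction of the optimum.
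- If the bid grid is more than $m$ times finer than the valuation grid, then all DSL profiles are efficient if and only if the rule never ranks selling everything to one bid strictly above another way of dividing the items.

With $m\ge4$ and any cap of at least $m-1$ identities per bidder, a loss approaching a factor of $m-1$ occurs even for submodular valuations, however the ties left by the preference for larger bundles are resolved.

## 1 Introduction

A bidder in an online auction can often bid under several names. Such Sybil (false-name) attacks can lower her VCG payment, but they may also backfire when she does not know the other bids. One may therefore hope that cautious bidders leave the welfare of VCG intact.

Gafni and Tennenholtz [5] formalize this hope through DSL strategies. Their main theorem asserts that VCG with discrete bids is exactly efficient against DSL attackers with general valuations. We ask how far this guarantee can be taken. The answer is decided by the tie-breaking rule: natural rules give anything from optimal welfare to no guarantee at all.

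### 1.1 Reasoning under Uncertainty, and Ties

The DSL criterion is the discrimin order of Dubois and Fortemps [3], applied to a bidder's actions. In an auction, an action that never loses money is judged first by the set of states in which it earns something. A DSL bidder thus has no reason to give up one such state, whatever she could gain in others. This makes knife-edge states important even if they never occur.

With discrete bids, the knife-edge states include ties. In [5], ties go toward nature in the first-price auction. For VCG, the proof takes them to favor larger bundles [5, Claim 4.6]. We give lower bounds for both conventions.

### 1.2 VCG, Sybil Attacks, and Welfare Loss

Yokoo, Sakurai and Matsubara [8] showed that VCG is open to false-name manipulation. Iwasaki et al. [6] showed that, under natural conditions, false-name-proof mechanisms lose a factor linear in $m$. This is the order achieved by selling all the items as one bundle.

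Positive results for VCG restrict the valuations or the attacker's information. False names do not help when the opponents' combined valuation is submodular [7]. Equilibria without overbidding are approximately efficient for nearly submodular bidders [1], and truthfulness can be a Bayesian equilibrium in restricted settings [4].

The closest work is [5], whose Theorem 4.2 needs no restriction on valuations. Its authors report a counterexample for continuous bids, and rely on discretization to avoid it. Their proof first excludes overbidding, through an opposing bid that lies strictly between the attacker's value and her total bid [5, Claim 4.3]. But the attacker and her opponents use the same grid. If she overbids by only a few grid steps, the opposing bid constructed there need not be on the grid.

By themselves, such overbids cost only a few grid steps of welfare. Our main point is that they can protect an arbitrarily large *underbid*. A safe overbid needs a rigid arrangement of Sybil identities, and adding an honest bid for a valuable bundle can upset that arrangement. As in the analysis of undominated Knightian bids by Chiesa, Micali and Zhu [2], we use tailored opposing bids to constrain every action that might improve on a bad one.

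### 1.3 Our Results

Sections 2 and 3 give the model and two basic lemmas. Section 4 proves our main result: with $m\ge4$ items, and ties broken toward larger bundles and then by arrival order, VCG has no welfare guarantee under pure DSL strategies. This holds on every grid, and it refutes [5, Theorem 4.2].

Section 5 determines which rules based on bundle sizes and arrival order make that theorem true. For those rules, a bid grid $m+1$ times finer than the valuation grid suffices, in place of the factor $2\cdot m!$ used in [5]. Appendix A gives a linear lower bound for submodular valuations and capped identities. It also covers random resolution of the remaining ties, and ties broken toward nature.

## 2 DSL and Tie-breaking: Definitions

Let $M=\{1,\dots,m\}$ with $m\ge2$. We measure money in steps of the bid grid. A *bid* is a function $2^M\to\mathbb N$, and a *valuation* is a function $2^M\to q\mathbb N$, for a fixed integer $q\ge1$. In [5], $q=2\cdot m!$. We assume free disposal: bids and valuations are monotone and vanish on $\emptyset$. To "bid $y$ on $T$" is to submit the bid $U\mapsto y\cdot\mathbf 1[U\supseteq T]$. We write $T+i$ and $T-i$ for adding and removing an item.

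An *action* of an agent is a finite nonempty vector $\mathbf b$ of bids, which we call her *identities*. A *nature state* is a finite nonempty vector $\mathbf w$ of other bids, together with the place in that vector at which her bids arrive. All actions are pure.

An allocation assigns every item to a bid. It is *optimal* if it maximizes the sum of the bids on their bundles. Let $W$ be this maximum, and let $W_{-j}$ be the maximum without bid $j$. VCG selects an optimal allocation and charges $j$ its bid on its bundle minus its *marginal contribution* $\mu_j=W-W_{-j}$. Note that $\mu_j$ is a nonnegative integer, and is positive exactly when $j$ wins something in every optimal allocation.

A *split* of $T$ is an allocation of $T$ among the agent's identities. Let $\mathbf b[T]$ be the largest total bid of a split of $T$, and let $\mathbf b^{-j}[T]$ be the same without identity $j$ (zero if no identity remains). We use the same notation for any vector of bids. Identity $j$ is *essential* for $T$ if $\mathbf b^{-j}[T]<\mathbf b[T]$. The number of essential identities is $e(T)\le|T|$. An agent with valuation $v$ who wins $T$ has utility

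$$u=v(T)-\mathbf b[T]+\sum_j\mu_j, \tag{1}$$

where the sum is over her identities. *Welfare* always refers to true valuations, and $OPT$ is its maximum.

**Definition 2.1** ([5]). Let $D$ be the set of states in which $\mathbf b$ and $\mathbf b'$ give different utilities. Then $\mathbf b'$ *beats* $\mathbf b$ if $D\neq\emptyset$ and $\inf_D u(\mathbf b',\cdot)>\inf_D u(\mathbf b,\cdot)$. An action is *DSL* if no action beats it. In a *DSL profile*, every agent plays a DSL action.

An action is *safe* if its utility is nonnegative in every state. The truthful action $(v)$ is safe and beats every unsafe action, so DSL actions are safe.

The *shape* of an allocation is the multiset of sizes of its nonempty bundles. Allocations and splits in which every winner holds one item are *all-singleton*.

**Definition 2.2.** A *size-based* tie-breaking rule is given by a weak ranking of the shapes. Among the optimal allocations, it keeps those of highest-ranked shape, and then those whose last winner arrives earliest. It finally chooses lexicographically, by the arrival positions of the winners of items $1,\dots,m$.

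The rule *prefers larger bundles* if it ranks the shape $(m)$ strictly above all others, and the shape $(1,\dots,1)$ strictly below all others.

Minimizing the number of winners and maximizing the size of the largest bundle both prefer larger bundles in this sense.

## 3 Relations between Safe and DSL Attacks

We say that $\mathbf b$ *covers* $\mathbf a$ if $\mathbf b$ is safe and has positive utility in every state in which $\mathbf a$ does.

Nature *offers* a nonempty set $F$ at price $\pi$ by submitting the single bid

$$w(U)=K\cdot\mathbf 1[U\supseteq M\setminus F]+\pi\cdot\mathbf 1[U=M].$$

Here $K=0$ if $F=M$. Otherwise $K$ exceeds $\mathbf b[M]$ for the actions $\mathbf b$ being compared. In this state,

$$W=K+\max\{\pi,\mathbf b[F]\},\qquad W_{-j}=K+\max\{\pi,\mathbf b^{-j}[F]\}.$$

An optimal allocation either gives $M$ to nature, which requires $\mathbf b[F]\le\pi$, or gives the agent a set $T\subseteq F$ with $\mathbf b[T]=\mathbf b[F]\ge\pi$.

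**Lemma 3.1.** *Under any tie-breaking rule, let $\mathbf b$ be safe and let $F\ne\emptyset$.*

1. *$\mathbf b[F]\le v(F)+e(F)\le v(F)+|F|$.*
2. *If $\mathbf b$ has positive utility when $F$ is offered at price $v(F)+d$, for an integer $d\ge0$, then $\mathbf b[F]\ge v(F)+d+1$ and $e(F)\ge d+2$.*
3. *If $\mathbf b$ covers the truthful action, then $\mathbf b[F]\ge v(F)-1$.*

*Proof.* Part 1 is trivial if $\mathbf b[F]=0$. Otherwise offer $F$ at price $\mathbf b[F]-1$. Essential identities have $\mu_j=1$ and the others have $\mu_j=0$, so

$$0\le u\le v(F)-\mathbf b[F]+e(F). \tag{2}$$

For part 2, if $\mathbf b[F]\le v(F)+d$, then the agent either wins nothing or pays $v(F)+d$ for a subset of $F$, so $u\le0$. If $\mathbf b[F]=v(F)+d+1$, then (2) with $u>0$ gives $e(F)\ge d+2$. If $\mathbf b[F]$ is larger, part 1 gives the same bound.

For part 3, assume $v(F)\geq 1$ and offer $F$ at price $v(F)-1$. Truthful bidding earns $1$, while an action with $\mathbf b[F]<v(F)-1$ earns $0$. ∎

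**Lemma 3.2.** *Under a size-based rule, every safe action is covered by a DSL action. If the number of identities is capped, the same holds under any rule, including randomized rules evaluated by expected utility.*

*Proof.* An action $\mathbf b'$ beats $\mathbf b$ exactly when there is a threshold $\tau$ such that the two utilities agree wherever $u(\mathbf b',\cdot)<\tau$, and $u(\mathbf b,\cdot)<\tau\le u(\mathbf b',\cdot)$ in some state. For two consecutive improvements, the smaller of their thresholds shows that the last action beats the first. So beating is transitive and irreflexive.

An action that beats a safe action is positive wherever the two differ, and hence covers it. Covering is also transitive. It therefore suffices to show that safe actions induce finitely many utility functions, since successive improvements then end at a DSL action.

By Lemma 3.1, safe actions use bids bounded by $v(M)+m$, of which there are finitely many. This settles the capped case.

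Under a size-based rule, consider an identity preceded by $m+1$ identical ones. It never wins, since the rule would rather give its bundle to an idle earlier copy. Deleting it changes neither the selected allocation nor any $W_{-j}$, because an allocation has at most $m$ winners. So every safe action is equivalent to one with at most $m+1$ copies of each bid. ∎

We need Lemma 3.2 even for the bystanders in our constructions. Contrary to [5, Claim 4.6], they cannot simply be assumed truthful.

**Example 3.3.** *Under any tie-breaking rule, truthful bidding need not be DSL.* Let $m=2$, with value $3q$ for one item and $4q$ for both. Let two identities bid $3q$ and $q$, respectively, for every nonempty set. Then $\mathbf b[T]=v(T)$ for all $T$.

In a state where truthful bidding earns $t$, this attack earns $\mu_1+\mu_2$, where $\min\{t,2\}\le\mu_1\le t$ and $0\le\mu_2\le t$. So it earns at least $2$ wherever the two actions differ. When $M$ is offered at price $4q-1$, it earns $2$ and truthful bidding earns $1$.

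## 4 Main Result: No Welfare Guarantee under False-name Attacks

**Theorem 4.1.** *Let $m\ge4$ and $q\ge1$, and fix a size-based rule that prefers larger bundles. For every $\rho>0$, there are two agents and a DSL profile at which VCG has welfare less than $\rho\cdot OPT$.*

*Proof.* We first construct a safe attack that overbids slightly on every set of $m-1$ items. We then show that every action covering it has a rigid structure, in which no identity can carry a large bid on $M$. Finally, we apply Lemma 3.2.

Put $k=m-2\ge2$ and $x=mq$, and let $H\ge mx$ be a multiple of $q$. Agent 1 has valuation

$$v(T)=x\cdot\min\{|T|,k\}\quad\text{for }T\ne M,\qquad v(M)=H.$$

Call the items in $P=\{1,\dots,k\}$ *private*, and the items $m-1$ and $m$ *shared*. The attack $\mathbf a$ has $k+1$ identities:

$$a_0(T)=k\cdot\mathbf 1[T\ne\emptyset],\qquad a_t(T)=x\cdot\mathbf 1\big[T\cap\{t,m-1,m\}\ne\emptyset\big]\quad(1\le t\le k).$$

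Any $k$ items can be matched to identities $1,\dots,k$, by giving private items to their own identities and shared items to the idle ones. Therefore

$$\mathbf a[T]=x|T|\ \text{ if }|T|\le k,\qquad \mathbf a[T]=kx+k\ \text{ if }|T|\geq k+1.$$

All $k+1$ identities are essential for every set of size $k+1$.

**Claim 4.2.** *The attack $\mathbf a$ is safe.*

*Proof.* By (1), only states in which the agent wins a set $M-c$ need attention. There, each identity holds one item, some nature bid $w_0$ holds $c$, and $W=kx+k+w_0(\{c\})$. The selected allocation is all-singleton. Since that shape is ranked strictly last, every optimal allocation is all-singleton.

Suppose some optimal allocation leaves an identity $t\ge1$ idle. The agent's bids in it total at most $(k-1)x+k<kx$, so she holds at most $k-1$ items. Thus at least three nature bids win one item each. Each of them bids at least $x$ for its item, because that item would add $x$ to the agent's total.

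One of these bids is different from $w_0$ and holds an item $i\ne c$. Give it $i$, give $c$ to $w_0$, and give the other $k$ items to the agent. The total is at least $kx+x+w_0(\{c\})>W$, a contradiction.

Hence $\mu_1,\dots,\mu_k\ge1$, and (1) gives $u\ge-k+k=0$. ∎

From now on, let $\mathbf b$ be any action that covers $\mathbf a$.

**Claim 4.3.**

1. *$\mathbf b[T]\le x|T|$ whenever $|T|\le k$, and $\mathbf b[P]=kx$.*
2. *If $|S|=k+1$, then $\mathbf b[S]\in\{kx+k,\ kx+k+1\}$, and every optimal split of $S$ is all-singleton.*

*Proof.* Suppose $T$ is an inclusion-minimal set violating the inequality in part 1. By minimality, $\mathbf b[T]$ is attained only by giving all of $T$ to one identity, and it exceeds $\mathbf b[T']$ for every $T'\subsetneq T$.

Let the agent arrive first. She is followed by a bid larger than $\mathbf b[M]$ on $M\setminus T$, and then by a bid of $\mathbf b[T]$ on $T$. Every optimal allocation has the bundles $T$ and $M\setminus T$, so the agent wins $T$ by arrival order. All her marginal contributions are zero. Her utility is $x|T|-\mathbf b[T]<0$, contradicting safety.

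Next, offer $P$ at price $kx-1$, where $\mathbf a$ earns $k>0$. If $\mathbf b[P]<kx$, then giving $M$ to nature is optimal against $\mathbf b$. It is the only optimal allocation of shape $(m)$, so it is selected and $\mathbf b$ earns $0$. Thus $\mathbf b[P]=kx$.

For part 2, offer $S$ at price $kx+k-1$. Every identity of $\mathbf a$ has $\mu_j=1$, so $\mathbf a$ earns $-k+(k+1)=1$. Lemma 3.1 now gives $e(S)=k+1$ for $\mathbf b$, as well as both bounds on $\mathbf b[S]$. ∎

**Claim 4.4.** *For every identity $p$ of $\mathbf b$, there are another identity $p'$ and a nonempty set $R\subseteq P$ with $b_{p'}(R)=\mathbf b[R]=x|R|$.*

*Proof.* By Claim 4.3(1), each part $R$ of an optimal split of $P$ is bid exactly $x|R|$. So we are done unless $b_p(P)=kx$.

In that case, every other identity bids at most $k$ for a shared item $i$. Otherwise, together with $p$, it would give an optimal split of $P+i$ that is not all-singleton.

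Now take an optimal split of $M-1$. It consists of $k+1$ single items, each bid at most $x$, with total at least $kx+k$. One of the two shared items is not held by $p$, and so is bid at most $k$. All the other items must then be bid exactly $x$. Hence $p$ holds the other shared item, and we may take $R=\{2\}$. ∎

**Claim 4.5.** *$\mathbf b[M]\le mx$.*

*Proof.* Suppose that $h=\mathbf b[M]>mx$. Claim 4.3 gives $\mathbf b[T]\le x|T|$ for all $T\ne M$, so a single identity $p$ bids $h$ for $M$. Take $p'$ and $R$ from Claim 4.4.

For a set $S=M-c$, define the nature bid

$$w_S(U)=\max\Big\{(h+1-\mathbf b[S])\cdot\mathbf 1[c\in U],\ \ (h-x|R|)\cdot\mathbf 1[U\supseteq M\setminus R]\Big\}.$$

The optimal total of $w_S$ together with any vector $\mathbf d$ of other bids is

$$\max\Big\{\mathbf d[M],\ \ \mathbf d[S]+h+1-\mathbf b[S],\ \ \mathbf d[R]+h-x|R|\Big\}. \tag{3}$$

In each of two cases, we find a state where $\mathbf a$ has positive utility and $\mathbf b$ does not.

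*Case 1: Some set $S=M-c$ has $\mathbf b[S]=kx+k+1$.* Let nature submit only $w_S$.

Under $\mathbf b$, the three terms of (3) are $h$, $h+1$ and $h$, and the agent wins $S$. The first term uses no identity but $p$, and the third uses none but $p'$. So $\mu_j\le1$ for all $j$. With $k+1$ winning identities, $u\le-(k+1)+(k+1)=0$.

Under $\mathbf a$, the terms are $kx+k$, $h$ and $h$, so the agent wins $S$ or $R$. Giving her $S$ is all-singleton, while giving her $R$ leaves $w_S$ at least two items. She therefore wins $R$, on which she bids her value. Each identity $t\in R$ is essential for both $R$ and $S$, so $\mu_t>0$ and $u>0$.

*Case 2: Every set $S$ of size $k+1$ has $\mathbf b[S]=kx+k$.*

We first show that every optimal split of $P$ under $\mathbf b$ is all-singleton. Otherwise some identity $j$ has $b_j(X)=x|X|$ for a set $X\subseteq P$ with $|X|\ge2$. Choose $i\in X$ and an optimal split of $M-i$. If $j$ holds an item outside $X$ in this split, call that item $c$; otherwise let $c=m$.

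Remove the $|X|$ items of $(X-i)+c$ from the split. This loses at most $x|X|$ and leaves $j$ idle. Giving $X$ to $j$ now yields a split of $M-c$ with total at least $kx+k$. It is optimal but not all-singleton, contradicting Claim 4.3(2).

Now let $S=M-m$. The agent arrives first, then $w_S$, and then a bid $w'$ of $k$ on item $m-1$. We apply (3) with $\mathbf d$ consisting of the agent's bids and $w'$.

Under $\mathbf b$, the first term is $\max\{h,kx+2k\}=h$, and the other two are $h+1$ and $h$. In an optimal allocation, $w_S$ holds exactly item $m$. Either the agent holds $S$, or she holds $P$ and $w'$ holds item $m-1$. All these allocations are all-singleton, so she wins $S$ by arrival order.

As before, $\mu_j\le1$ for all $j$. An optimal allocation that gives her $P$ uses only $k$ identities, so at most $k$ of the $\mu_j$ are positive. Thus $u\le-k+k=0$.

Under $\mathbf a$, the optimum is again $h+1$, and she wins $S$ or $P$. Without an identity $t\ge1$, her bids and $w'$ total at most $(k-1)x+2k\le kx+k-2$ on any set. The first two terms of (3) then become at most $h-1$. The third is at most $h$, and is at most $h-1$ if $t\in R$. Hence $\mu_t\ge1$ for all $t\ge1$, and $\mu_t\ge2$ for $t\in R$. This gives $u\ge-k+k+|R|>0$.

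Both cases contradict the assumption that $\mathbf b$ covers $\mathbf a$. ∎

By Lemma 3.2, agent 1 has a DSL action covering $\mathbf a$. By Claim 4.5, it bids at most $mx$ for $M$.

Let agent 2 be additive with value $2x$ per item, and let her play a DSL action that covers truthful bidding. By Lemma 3.1(3), she bids at least $2mx-1>mx$ for $M$. So no optimal allocation gives $M$ to agent 1. Every other allocation has welfare at most $2mx$, while $OPT\ge H$. Taking $H>2mx/\rho$ completes the proof. ∎

The loss does not depend on how ties are resolved at the profile actually played. The proof is also unchanged if the arrival order is fixed and known, with agent 1 first. A nature state is then just the vector of other bids, as in [5].

## 5 Characterization of the Efficient Tie-breaking Rules

**Theorem 5.1.** *Fix $m\ge2$ and a size-based rule.*

1. *If no shape is ranked strictly below $(m)$, and $q>m$, then DSL profiles exist and all of them have optimal welfare.*
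2. *If some shape is ranked strictly below $(m)$, then for every $q\ge1$ there are two agents and a DSL profile with welfare at most $\big(1-\frac1{24m+4}\big)OPT$.*

*Proof of part 1.* Existence follows from Lemma 3.2. For efficiency we follow the outline of [5], with a new argument against overbidding.

Suppose that $\mathbf b[F]>v(F)$. Let the agent arrive first. She is followed by a bid of $K>\mathbf b[M]$ on $M\setminus F$, and then by a bid of $K+\mathbf b[F]$ on $M$. If $F=M$, omit the first of these and put $K=0$. The last bid is optimal by itself, so all her marginal contributions are zero.

Giving $M$ to the last bid has a lowest-ranked shape and the latest possible winner. Another optimal allocation avoids that bid, so this one is not selected. The agent therefore wins a subset of $F$ and pays $\mathbf b[F]$, which is a loss. Thus every safe action satisfies $\mathbf b[F]\le v(F)$ for all $F$.

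Now let $\mathbf b$ be DSL, and consider a state in which truthful bidding earns $0$. There, $v(T)+\mathbf w[M\setminus T]\le\mathbf w[M]$ for all $T$. Under $\mathbf b$ we then have $W=\mathbf w[M]$ and all $\mu_j=0$. The set $T$ she wins satisfies $\mathbf b[T]=\mathbf w[M]-\mathbf w[M\setminus T]\ge v(T)$, so $\mathbf b$ also earns $0$.

Truthful bidding therefore earns at least $1$ wherever the two actions differ. Since it does not beat $\mathbf b$, the action $\mathbf b$ must cover it. By Lemma 3.1(3), $v(F)-1\le\mathbf b[F]\le v(F)$ for all $F$.

At most $m$ agents win in an efficient allocation. So at a DSL profile, the welfare is at least $W\ge OPT-m$. Both the welfare and $OPT$ are multiples of $q>m$, and so they are equal. ∎

*Proof of part 2.* Let $X_1,\dots,X_r$ be a partition of $M$ whose shape is ranked strictly below $(m)$, so that $2\le r\le m$. Put $G=8mq$, $y=4rG$ and $z=y+G$. Agent 1 values $M$ at $z$, and every other nonempty set at $y$. Define

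$$a_1(T)=(2r+1)G\cdot\mathbf 1[T\ne\emptyset]+(2G+1)\cdot\mathbf 1[T\supseteq X_1],\qquad a_t(T)=2G\cdot\mathbf 1[T\supseteq X_t]\quad(2\le t\le r).$$

Then $\mathbf a[M]=z+1$, attained only by the split $X_1,\dots,X_r$. For $T\ne M$, we have $\mathbf a[T]\le y-G+1$.

To see that $\mathbf a$ is safe, consider a state in which it wins $M$. By the ranking, no optimal allocation has a single winner. If an optimal allocation left identity 1 idle, each of its winners would bid at least $(2r+1)G$ for its bundle. The total would be at least $(4r+2)G>z+1=W$, which is impossible. Hence $\mu_1\ge1$ and $u\ge0$.

Let $\mathbf b$ be a DSL action covering $\mathbf a$. When $M$ is offered at price $z$, the attack $\mathbf a$ earns $r-1>0$. Lemma 3.1 therefore gives

$$z+1\le\mathbf b[M]\le z+m,\qquad e(M)\ge2,\qquad \mathbf b[T]<y+m\ \text{ for }T\ne M.$$

**Claim 5.2.** *Some item $i$ has $\mathbf b[\{i\}]\le y-G+2m$.*

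*Proof.* Suppose not. Since $2(y-G)>z+m$, two different identities cannot be highest bidders for two different items. So one identity $p$ attains $\mathbf b[\{i\}]$ for every $i$.

An optimal split of $M$ has at least two parts, and so has a part $Y\ne M$ not held by $p$. The remaining parts total less than $y+m$, so $Y$ is bid more than $G-m$. For $i\notin Y$ we get $\mathbf b[Y+i]>y+m$, which forces $Y+i=M$. Thus every optimal split of $M$ has shape $(m-1,1)$.

Let the agent arrive first, followed by a bid of $\mathbf b[M]-1$ on $M$ and a bid of $\mathbf b[M]-\mathbf b[\{1\}]$ on $M-1$. An optimal allocation gives her either $M$ or item 1, and has shape $(m-1,1)$ in both cases. She wins $M$ by arrival order.

Only $\mu_p$ can be positive, and $\mu_p\le1$. Thus $u\le z-\mathbf b[M]+1$, and safety forces $\mathbf b[M]=z+1$ and $u=0$. But $\mathbf a[\{1\}]<\mathbf b[\{1\}]$, so in the same state $\mathbf a$ wins $M$ with all $\mu_j=1$ and earns $r-1>0$. This contradicts covering. ∎

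For this item $i$, let agent 2 have valuation

$$v_2(T)=2z\cdot\mathbf 1[T\supseteq M-i]+(y-G/2)\cdot\mathbf 1[T=M],$$

and let her play a DSL action covering truthful bidding. By Lemma 3.1, she bids at least $2z+y-G/2-1$ for $M$.

If she receives $M-i$, the total of all winning bids is at most $2z+y-G+3m$. If she receives a set not containing $M-i$, it is at most $z+2m$. Both are smaller than her bid for $M$, so she wins $M$. The welfare is $2z+y-G/2$, whereas $OPT\ge2z+y=(12r+2)G$. The ratio is at most $1-\frac1{24r+4}$. ∎

In particular, part 1 applies to breaking ties by arrival order alone, and to maximizing the number of winners.

## 6 Discussion and Future Directions

With truthful bidders, the tie-breaking rule of VCG has no effect on welfare. With DSL Sybil attackers, at least four items and the grid of [5], maximizing the number of winners guarantees optimal welfare, while minimizing it guarantees nothing.

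Our lower bounds concern the worst DSL profile. On a fine grid they cannot extend to all DSL profiles. Under any size-based rule, DSL actions that cover truthful bidding give welfare at least $OPT-2m$ by Lemma 3.1, and are therefore efficient when $q>2m$.

We leave three questions open:

- Theorem 4.1 uses the fact that the attacker can win a tie between allocations of the same shape. Is the loss still unbounded when such ties are resolved at random? Appendix A proves only a linear loss.
- What is the exact worst-case ratio with two or three items when larger bundles are preferred?
- For which of the efficient rules can the condition $q>m$ be dropped?

## A Other Tie-breaking Rules and Submodular Valuations

We now drop all assumptions about arrival order. Each agent may evaluate her actions under any rule, possibly randomized, that has one of two properties:

- **(L)** An all-singleton allocation is selected only if every optimal allocation is all-singleton.
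- **(N)** She never receives a set when some optimal allocation gives her a proper subset of it.

Property (L) is a minimal preference for larger bundles. Property (N) says that ties go toward nature.

**Theorem A.1.** *Let $m\ge4$ and $q\ge1$. Assume (L) or (N), and cap the number of identities per agent at any number that is at least $m-1$. For every $\rho>1/(m-1)$, there are submodular valuations and a DSL profile at which VCG has welfare less than $\rho\cdot OPT$. For size-based rules satisfying (L), no cap is needed.*

*Proof.* Put $s=m-1\ge3$ and $g=mq$, and let $y\ge m$ be a multiple of $q$. For each item $c$, introduce an agent with valuation

$$v(T)=\begin{cases}\min\{(y+g)|T|,\ sy\}&\text{if }c\notin T,\\ sy+g&\text{if }c\in T.\end{cases}$$

This is the sum of a budget-additive function and an additive one, and so is submodular.

Fix such an agent and let $S=M-c$. Her attack $\mathbf a$ has one identity for each $j\in S$:

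$$a_j(T)=(y+1)\cdot\max\big\{\mathbf 1[j\in T],\ (s-1)\cdot\mathbf 1[T\supseteq S-j]\big\}.$$

If identity $j$ holds $S-j$, the remaining items are worthless to the other identities. It follows that $\mathbf a[T]=(y+1)|T\cap S|$, and that the only optimal split of $S$ gives each item to its own identity. The only overbid set is $S$, and it is overbid by $s$.

**Claim A.2.** *The attack $\mathbf a$ is safe.*

*Proof.* Suppose the agent wins $S$ and a nature bid $w_0$ wins $c$. By (1), it suffices to show that no optimal allocation $A$ leaves an identity $j$ idle. Suppose one does.

Under (N), if the agent holds $c$ in $A$, move it to $w_0$. The allocation stays optimal. She now holds a subset of $S$, which is proper because $j$ is essential for $S$. This contradicts (N).

Under (L), every optimal allocation is all-singleton. The holder $w_1$ of item $j$ in $A$ bids at least $y+1$ for it, since identity $j$ is idle. So $w_1$ is a nature bid.

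- If $w_1\ne w_0$, give item $j$ to $w_1$ and item $c$ to $w_0$.
- If $w_1=w_0$, leave both items with their holders in $A$. Their bids total at least $y+1+w_0(\{c\})$, since otherwise giving item $j$ to identity $j$ and item $c$ to $w_0$ would improve $A$.

In either case, give $S-j$ to identity $j$. The total is at least $s(y+1)+w_0(\{c\})=W$. This allocation is optimal but not all-singleton, a contradiction. ∎

Let the agent play a DSL action $\mathbf b$ covering $\mathbf a$. When $S$ is offered at price $sy+s-2$, every identity of $\mathbf a$ has $\mu_j=2$, so $\mathbf a$ earns $s>0$. By Lemma 3.1, $\mathbf b$ has an all-singleton split of $S$ with total at least $sy$, in which each item is bid at most $y+g+1$.

Take any identity $t$ and any set $T\ni c$. Giving $T$ to $t$ displaces at most $|T|$ items of this split, namely those in $T-c$ and the one held by $t$. Hence

$$b_t(T)+sy-|T|(y+g+1)\le\mathbf b[M]\le sy+g+m,$$

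and so $b_t(T)\le(y+4g)|T|$. For sets not containing $c$, the same bound follows directly from Lemma 3.1(1).

Finally, add an additive agent with value $y+6g$ per item, who plays a DSL action covering truthful bidding. She bids at least $m(y+6g)-1$ for $M$. An allocation giving her a set $T\ne M$ has total bid at most

$$(y+6g+1)|T|+(y+4g)(m-|T|)\le m(y+6g)+m-1-2g<m(y+6g)-1.$$

So she wins everything, and the welfare is $m(y+6g)$. Giving each item $c$ to its own agent shows that $OPT\ge m(m-1)y$. The ratio is at most $\frac{y+6g}{(m-1)y}$, which is below $\rho$ for large $y$. ∎
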